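# Branching Upward: A short proof of the fractional decomposition theorem, with a linear bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a binary integer program with finite integrality gap $g$, and a point $x^*$ of its linear-programming relaxation with $t$ nonzero coordinates. Carr, Haddadan and Phillips showed how to find, in polynomial time, a convex combination of at most $t$ feasible integer solutions that is dominated by $g^t x^*$. We give a short, self-contained proof of this result that also improves the factor $g^t$ to $1+t(g-1)$. Our algorithm branches only by paying for one more variable, and never by fixing a variable to zero. This makes the loss at each level additive.

## 1 Introduction

A bound on the integrality gap of an integer program (IP) promises integer solutions whose cost is close to the value of the linear-programming (LP) relaxation. It does not say how to find them. This paper is about what can be computed from that promise alone.

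Formally, an instance consists of a rational matrix $A$ and a rational vector $b$ such that
$$P=\{x\in\mathbb R^n: Ax\ge b\}\subseteq[0,1]^n .$$
Its set of feasible solutions is $S=P\cap\{0,1\}^n$. For a cost vector $c$, let $z_{LP}(c)=\min_{x\in P}cx$ and $z_{IP}(c)=\min_{x\in S}cx$. We write $\operatorname{supp}(x)=\{j:x_j\neq0\}$, $\mathbf 1$ for the all-ones vector, and $\chi^B$ for the incidence vector of $B\subseteq[n]$.

**Definition 1.** The *integrality gap* is the least $g\ge1$ such that
$$z_{IP}(c)\le g\cdot z_{LP}(c)\qquad\text{for all }c\ge0. \tag{1}$$
It is infinite if no such number exists, in particular if $S=\emptyset$.

Carr and Vempala [CV04], extending work of Goemans [Goe95], showed that $gx^*$ dominates a convex combination of points of $S$ for every $x^*\in P$. That theorem gives no algorithm. Metarounding [CV02] and its ellipsoid-free variants [KFB14, EMR14] do construct convex combinations, but they must be supplied with an approximation algorithm for the IP. Feige and Jozeph [FJ15] showed, under standard assumptions, that some relaxations have no efficient rounding that matches their gap.

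Carr, Haddadan and Phillips gave a construction that assumes only a finite gap. Their Fractional Decomposition Tree (FDT) algorithm establishes the following result. Throughout, we exclude the trivial input $x^*=0$, which is already in $S$.

**Theorem 2** ([CHP20, Theorem 4]). *Let $g<\infty$. There is a polynomial-time algorithm that takes a rational $x^*\in P$ with $t=|\operatorname{supp}(x^*)|$ and returns $z^1,\dots,z^k\in S$ and $\lambda\in[0,1]^k$ such that*
$$k\le t,\qquad \sum_{i=1}^k\lambda_i=1,\qquad \sum_{i=1}^k\lambda_iz^i\le\min(Cx^*,\mathbf 1),$$
*where $C\le g^t$.*

Theirs is the only earlier proof we know.

### 1.1 Algorithms and Theory Contributions

We replace both the algorithm and its analysis, and obtain a stronger statement.

**Theorem 3.** *Theorem 2 holds with $C\le 1+t(g-1)$. The algorithm is deterministic and does not need to know $g$.*

Bernoulli's inequality gives $1+t(g-1)\le g^t$ for all $g\ge1$, so Theorem 3 implies Theorem 2. For $g=2$, the factor drops from $2^t$ to $t+1$.

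The two algorithms compare as follows. A node of FDT is a weighted fractional point. A branching LP splits it into a point with $x_j=0$ and a point with $x_j=1$. A rounding step then restores the integrality of earlier coordinates, and a second LP prunes the level. The losses multiply because each is measured against the previous level.

Our node is just a set $B$ of variables that have been paid for, and a child pays for one more. Paying for a variable cannot increase the LP cost that remains. That cost therefore stays at most $cx^*$, and each level loses at most $(g-1)cx^*$. One LP selects the nodes of the next level. Only sets pass between levels, so there is nothing to round and encoding lengths do not accumulate.

Several ingredients come from earlier work. Growing a tree level by level, keeping it narrow with a vertex solution, and greedily cleaning up the leaves are ideas of [CHP20]. Our LP uses Balas's formulation of the convex hull of a union of polytopes [Bal85]. The passage between costs and convex combinations is the separation argument of [Goe95, CV04], and the sparsity argument is Carathéodory's.

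We prove what we need of all of these. Beyond elementary convexity, we use one standard fact [GLS93]: in polynomial time one can decide whether a rational LP is feasible, and find an optimal vertex if it has one.

### 1.2 Contribution summary

- We replace the inductive analysis of the DomToIP algorithm of [CHP20] by a minimality argument (Lemma 4).
- We replace the branching and rounding lemmas of [CHP20] by one inequality, which follows directly from the definition of the gap (Lemma 5).
- We reduce the decomposition factor from exponential to linear in $t$ (Theorem 3).

## 2 Finding a Feasible Solution

From now on, assume $g<\infty$. Call $B\subseteq[n]$ *sufficient* if it contains the support of some point of $P$. One LP tests this property, and supersets of sufficient sets are sufficient. The next lemma is the DomToIP guarantee [CHP20, Lemma 7], with a shorter proof.

**Lemma 4.** *Given a sufficient set $B$, we can find $z\in S$ with $z\le\chi^B$ in polynomial time.*

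*Proof.* Delete elements from $B$ one at a time, keeping the set sufficient, until no deletion is possible. The result is an inclusion-minimal sufficient set $M$. For $c=\mathbf 1-\chi^M$ we have $z_{LP}(c)=0$, so (1) gives $z\in S$ with $\operatorname{supp}(z)\subseteq M$. This support is itself sufficient, so it equals $M$. Hence $\chi^M\in S$, and we return it. ∎

## 3 Upward Branching on Binary IPs

This section proves Theorem 3. Fix $x^*\in P$, and let $T=\operatorname{supp}(x^*)$ and $t=|T|\ge1$.

A *node* is a set $B\subseteq[n]$. Let $P_B$ be the image of $P$ under the affine map that overwrites the coordinates in $B$ with $1$. This is a nonempty polytope, which need not lie in $P$. For $c\ge0$, let $c^B$ be $c$ with its entries in $B$ replaced by $0$, and define
$$f_c(B)=\min_{q\in P_B}cq=c\chi^B+z_{LP}(c^B).$$
Thus $f_c(B)$ is the price of $B$ plus the LP cost that remains.

**Branching on a node.** A sufficient node has one *child*, namely itself. The children of any other node $B$ are the sets $B\cup\{j\}$ with $j\notin B$.

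**Lemma 5.** *For every $c\ge0$, every node $B$ has a child $B'$ with*
$$f_c(B')\le f_c(B)+(g-1)\,cx^*.$$

*Proof.* If $B$ is sufficient, take $B'=B$. Otherwise, let $z\in S$ attain $z_{IP}(c^B)$. Since $B$ is not sufficient, $z_j=1$ for some $j\notin B$. Let $B'=B\cup\{j\}$. Overwriting $z$ with $1$ on $B'$ gives a point of $P_{B'}$ of cost $c\chi^B+c^Bz$. By (1),
$$f_c(B')\le c\chi^B+g\,z_{LP}(c^B)=f_c(B)+(g-1)\,z_{LP}(c^B).$$
Finally, $z_{LP}(c^B)\le c^Bx^*\le cx^*$. ∎

**Growing and pruning the tree.** For a nonempty family $L$ of nodes, we define an LP with variables $C\in\mathbb R$ and $(\lambda_B,y^B)\in\mathbb R\times\mathbb R^n$ for $B\in L$. Let $w^B$ abbreviate the vector $y^B$ with its coordinates in $B$ overwritten by $\lambda_B$.
$$
\begin{aligned}
\operatorname{Mix}(L)\qquad \min\quad & C\\
\text{s.t.}\quad & Ay^B\ge\lambda_Bb,\quad 0\le y^B\le\lambda_B\mathbf 1\qquad\text{for }B\in L,\\
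&\sum_{B\in L}\lambda_B=1,\qquad \sum_{B\in L}w^B\le Cx^*.
\end{aligned}
$$
The first row of constraints says exactly that $\lambda_B\ge0$ and $y^B\in\lambda_BP$, so $w^B$ ranges over $\lambda_BP_B$. Every feasible solution satisfies
$$0\le\lambda_B\chi^B\le w^B\le Cx^*\qquad\text{for }B\in L. \tag{2}$$
Since $x^*\ne0$, all variables are nonnegative. Hence $\operatorname{Mix}(L)$ has an optimal vertex whenever it is feasible.

Say that $L$ *admits* $C$ if $\operatorname{Mix}(L)$ has a feasible solution of value $C$. Equivalently, $Cx^*$ lies in the polyhedron
$$K=\operatorname{conv}\Big(\bigcup_{B\in L}P_B\Big)+\mathbb R^n_{\ge0}.$$
A point lies in $K$ exactly when it satisfies every inequality $cx\ge\beta$ valid for $K$. Such an inequality must have $c\ge0$, and for $c\ge0$ the largest valid $\beta$ is $\min_{B\in L}f_c(B)$. Therefore
$$L\text{ admits }C\quad\Longleftrightarrow\quad \min_{B\in L}f_c(B)\le C\,cx^*\ \text{ for all }c\ge0. \tag{3}$$

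**Lemma 6.** *At a vertex of $\operatorname{Mix}(L)$, at most $t$ of the multipliers $\lambda_B$ are positive.*

*Proof.* Suppose that more than $t$ are positive. Introduce an unknown $\mu_B$ for each of them and one further unknown $\delta$, and consider the homogeneous system
$$\sum_B\mu_B\lambda_B=0,\qquad \sum_B\mu_Bw^B=\delta x^*.$$
By (2), the equations for coordinates outside $T$ are trivial. This leaves $t+1$ equations in at least $t+2$ unknowns, so there is a nonzero solution. Multiply each corresponding pair $(\lambda_B,y^B)$ by $1+\varepsilon\mu_B$ and add $\varepsilon\delta$ to $C$. For small $\varepsilon$ of either sign this gives a different feasible solution, which is impossible at a vertex. ∎

**From leaves to feasible solutions.** We can now state the algorithm.

> **Algorithm 1: Upward branching**
>
> **Input:** $A$, $b$ and $x^*\in P$.
>
> 1. Set $L_0=\{\emptyset\}$ and $C_0=1$.
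> 2. For $i=1,\dots,t$:
>    - Let $N_i$ be the set of all children of nodes in $L_{i-1}$.
>    - Find an optimal vertex $(C_i,\lambda,y)$ of $\operatorname{Mix}(N_i)$.
>    - Set $L_i=\{B\in N_i:\lambda_B>0\}$.
> 3. For each $B\in L_t$, use Lemma 4 to find $z^B\in S$ with $z^B\le\chi^B$.
>
> **Output:** the points $z^B$ with the multipliers $\lambda_B$ of the last level.

*Proof of Theorem 3.* We show by induction that $L_i$ admits $C_i$ and that $C_i\le1+i(g-1)$. For $i=0$ this holds because $x^*\in P=P_\emptyset$. If $L_{i-1}$ admits $C_{i-1}$, then Lemma 5 and (3) show that $N_i$ admits $C_{i-1}+g-1$. So $\operatorname{Mix}(N_i)$ is feasible, and
$$C_i\le C_{i-1}+g-1. \tag{4}$$
The discarded nodes have $\lambda_B=0$ and $w^B=0$, so $L_i$ admits $C_i$. This completes the induction.

By the definition of children, each node of $L_i$ is sufficient or has exactly $i$ elements. By (2), it is a subset of $T$. The only $t$-element subset of $T$ is $T$ itself, which is sufficient. Hence every node of $L_t$ is sufficient, and Step 3 applies.

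Lemma 6 gives $|L_i|\le t$ at every level. The output is therefore a convex combination of at most $t$ points of $S$, and
$$\sum_{B\in L_t}\lambda_Bz^B\le\sum_{B\in L_t}\lambda_B\chi^B\le\sum_{B\in L_t}w^B\le C_tx^*,\qquad C_t\le1+t(g-1).$$
As a convex combination of binary vectors, it is also at most $\mathbf 1$.

The algorithm solves $t$ programs $\operatorname{Mix}(N_i)$, each with $|N_i|\le tn$, and makes polynomially many sufficiency tests. Up to sign, every coefficient in these LPs is $0$, $1$, or an entry of $A$, $b$ or $x^*$. The running time is thus polynomial in the encoding length of the input. No step uses the value of $g$. ∎

## 4 Concluding Remarks

Like FDT, Algorithm 1 gives information about the gap of an instance. By (4), each level certifies the lower bound $g\ge1+C_i-C_{i-1}$.

Our LPs contain up to $tn$ copies of the constraints of $P$, whereas each branching LP of FDT contains two. We make no claim about practical speed, and we do not claim that the original FDT algorithm achieves the linear factor. We also do not treat the separate result of [CHP20] on 2-edge-connected multi-subgraphs, where variables take values in $\{0,1,2\}$.

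We leave open whether a polynomial-time algorithm can achieve a factor sublinear in $t$ for every fixed $g$.
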